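\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\boldsymbol{\eta}}
\newcommand{\tv}{\tilde{\mathbf{v}}}
\newcommand{\tw}{\tilde{\mathbf{w}}}
\newcommand{\tz}{\tilde{\boldsymbol{\eta}}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
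\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}

\title{A Short Proof of the Ergodic Bound for the Generalized Primal-Dual Correction Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized primal-dual correction method (GPD-CM) of Wang and Gong addresses saddle-point problems with a nonlinear coupling operator. Its ergodic bound was derived from a monotone variational inequality and several block-matrix tests. This paper gives a shorter, self-contained proof. The slack in the one-step estimate is a convex function that is minimized at the predictor, so the estimate has to be checked only at that point, where it follows by completing one square. The proof keeps the original constant and step-size condition, bounds the larger Lagrangian gap, and needs no Lipschitz condition. As in the original proof, the regularization factors are chosen to make the metric nonincreasing. An exact example shows that this requirement cannot be dropped.
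\end{abstract}

\noindent\textbf{Keywords:} Saddle-point problem, prediction-correction method, ergodic convergence, variable metric.

\section{Introduction}

Saddle-point problems (SPPs) with nonlinear coupling arise whenever nonlinear convex constraints are dualized, as is common in constrained control and estimation. We study the problem
\begin{equation}
\min_{\bv\in\cV}\max_{\bw\in\cW}\ \cL(\bv,\bw):=f(\bv)+\bw^{T}\bPhi(\bv)-g(\bw).\label{spp}
\end{equation}
Here $\cV\subseteq\mathbb{R}^{n}$ and $\cW\subseteq\mathbb{R}^{m}$ are closed convex sets, and $f:\cV\to\mathbb{R}$ and $g:\cW\to\mathbb{R}$ are convex and possibly nonsmooth. The map $\bPhi:\mathbb{R}^{n}\to\mathbb{R}^{m}$ is continuously differentiable on $\cV$, and $\bw^{T}\bPhi(\cdot)$ is convex on $\cV$ for each $\bw\in\cW$.

For linear coupling, the standard algorithm is that of Chambolle and Pock \cite{CP11}. In \cite{HY12}, it was identified as a proximal point method. Its ergodic analysis was simplified in \cite{CP16}, and \cite{LY} gave a four-line proof for proximal point steps in a fixed seminorm. In \cite{LSP} and \cite{HMXY}, a correction step was used to reduce the lower bound on the product of the regularization factors to $3/4$ of its classical value. For nonlinear coupling, Wang and Gong \cite{WG} built on \cite{HMXY} to obtain the GPD-CM, whose metric varies from step to step. Their main result is the ergodic bound \cite[Theorem 2]{WG}. Other methods for nonlinear coupling were later studied in \cite{W24,LLC}.

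The proofs closest to our subject, those in \cite{HMXY,WG,W24}, follow the prediction-correction framework of He and Yuan (see \cite{HY22}). They rewrite the prediction as a variational inequality, apply a four-point identity, and invoke monotonicity. They also compute two block matrices and test each for positive definiteness. In \cite{WG}, a third test compares consecutive metrics. We replace this route by the observation that the predictor is the worst comparison point in the one-step estimate. The paper makes three contributions.
\begin{enumerate}
\item The bound of \cite[Theorem 2]{WG} is proved from this observation and one completed square. No variational inequality, monotonicity lemma, four-point identity or second block matrix is needed.
\item Factors with a nonincreasing metric are obtained from a single norm estimate, using only a bound on the Jacobian.
\item The scope of the theorem is made precise. The nonincreasing metric is imposed in the proof of \cite[Theorem 2]{WG}, though it is not listed in the statement. We show that without it the method can converge to a point that is not a solution.
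\end{enumerate}

Section~\ref{sec2} records two elementary facts. Section~\ref{sec3} recalls the method and proves the bound. Section~\ref{sec4} contains the example, and Section~\ref{sec5} closes the paper.

\section{Preliminaries}\label{sec2}

We keep the notation of \cite{WG}. Vector norms are Euclidean, matrix norms are spectral, and $\norm{\bz}_{\bS}^{2}=\bz^{T}\bS\bz$. With $\nabla\bPhi$ denoting the $m\times n$ Jacobian, put
\[
\bz=(\bv,\bw),\qquad \cZ=\cV\times\cW,\qquad \vartheta(\bz)=f(\bv)+g(\bw),\qquad
\bGam(\bz)=\begin{pmatrix}\nabla\bPhi(\bv)^{T}\bw\\ -\bPhi(\bv)\end{pmatrix}.
\]
For $\bz,\tz\in\cZ$, convexity gives $\bw^{T}\nabla\bPhi(\bv)(\tv-\bv)\le\bw^{T}[\bPhi(\tv)-\bPhi(\bv)]$, which is the same as
\begin{equation}
\vartheta(\tz)-\vartheta(\bz)+(\tz-\bz)^{T}\bGam(\bz)\le\cL(\tv,\bw)-\cL(\bv,\tw).\label{gaps}
\end{equation}
The left side is the error measure of \cite{WG}. We will bound the right side, the Lagrangian gap. Our only tool is the following form of the classical first-order optimality criterion.

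\begin{lemma}\label{lem1}
Let $F,P:\cZ\to\mathbb{R}$ with $F$ convex, and let $\tz$ minimize $P$ over $\cZ$. If $R=F-P$ is differentiable at $\tz$ with zero gradient, then $\tz$ also minimizes $F$ over $\cZ$.
\end{lemma}
\begin{proof}
For $\bz\in\cZ$ and $0<\lambda\le1$, put $\bz_{\lambda}=\tz+\lambda(\bz-\tz)$. Then
\[
\lambda\,[F(\bz)-F(\tz)]\ge F(\bz_{\lambda})-F(\tz)\ge R(\bz_{\lambda})-R(\tz)=o(\lambda).
\]
Divide by $\lambda$ and let $\lambda\downarrow0$.
\end{proof}

\section{Generalized Primal-Dual Correction Method}\label{sec3}

We first recall the iteration. We then prove the one-step estimate, select the factors, and sum over the iterations.

\subsection{Iterative Scheme}

Fix $\alpha\in[0,1]$. Given $\bz^{k}$ and regularization factors $r_{k},s_{k}>0$, the GPD-CM computes the predictor $\tz^{k}=(\tv^{k},\tw^{k})$ from
\begin{align}
\tv^{k}&=\arg\min\Big\{\cL(\bv,\bw^{k})+\frac{r_{k}}{2}\norm{\bv-\bv^{k}}^{2}\ \Big|\ \bv\in\cV\Big\},\label{predv}\\
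\tw^{k}&=\arg\max\Big\{\cL(\tv^{k},\bw)+\alpha\bw^{T}\bJ_{k}(\tv^{k}-\bv^{k})-\frac{s_{k}}{2}\norm{\bw-\bw^{k}}^{2}\ \Big|\ \bw\in\cW\Big\},\label{predw}
\end{align}
where $\bJ_{k}=\nabla\bPhi(\tv^{k})$ and the constant $g(\bw^{k})$ in \eqref{predv} is ignored. The correction step is
\begin{equation}
\bv^{k+1}=\tv^{k}-\frac{1-\alpha}{r_{k}}\bJ_{k}^{T}(\tw^{k}-\bw^{k}),\qquad \bw^{k+1}=\tw^{k}.\label{corr}
\end{equation}
This is the correction selected in \cite{WG}; the others allowed there are covered in Remark~\ref{rem1}. The metric and the step-size condition of \cite{WG} are
\[
\bS_{k}=\begin{pmatrix} r_{k}\bI_{n}&-\alpha\bJ_{k}^{T}\\[2pt] -\alpha\bJ_{k}& s_{k}\bI_{m}-\frac{\alpha(1-\alpha)}{r_{k}}\bJ_{k}\bJ_{k}^{T}\end{pmatrix}
\]
and
\begin{equation}
r_{k}s_{k}\ge\big[\alpha+(1-\alpha)^{2}\big]\norm{\bJ_{k}}^{2},\label{step}
\end{equation}
except that we also allow equality in \eqref{step}.

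\subsection{Convergence Analysis}

\begin{lemma}\label{lem2}
If \eqref{step} holds, then $\bS_{k}\succeq0$ and
\begin{equation}
\cL(\tv^{k},\bw)-\cL(\bv,\tw^{k})\le\frac12\norm{\bz-\bz^{k}}_{\bS_{k}}^{2}-\frac12\norm{\bz-\bz^{k+1}}_{\bS_{k}}^{2},\qquad\forall\,\bz\in\cZ.\label{onestep}
\end{equation}
\end{lemma}
\begin{proof}
Drop the index $k$ from $r,s,\bJ,\bS$ and the predictor, and write $(\bp,\bq)=\tz-\bz^{k}$. Let $F(\bz)$ be the right side of \eqref{onestep} minus the left side.

\emph{The predictor minimizes $F$.} The right side of \eqref{onestep} is affine in $\bz$, with gradient
\begin{equation}
\bS(\bz^{k+1}-\bz^{k})=\bS\begin{pmatrix}\bp-\frac{1-\alpha}{r}\bJ^{T}\bq\\ \bq\end{pmatrix}=\begin{pmatrix}r\bp-\bJ^{T}\bq\\ s\bq-\alpha\bJ\bp\end{pmatrix}.\label{slope}
\end{equation}
The left side is concave, so $F$ is convex. Let $P(\bz)$ be the objective of \eqref{predv} minus the objective of \eqref{predw}. By definition, $\tz$ minimizes $P$ over $\cZ$. The terms $f(\bv)$ and $g(\bw)$ cancel in $F-P$, and \eqref{slope} gives
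\[
F(\bz)-P(\bz)=\bq^{T}[\bPhi(\bv)-\bJ\bv]-\frac r2\norm{\bv-\tv}^{2}-\frac s2\norm{\bw-\tw}^{2}+\text{const}.
\]
Each term has zero gradient at $\tz$. By Lemma~\ref{lem1}, $\tz$ minimizes $F$.

\emph{The minimum is nonnegative.} For any $(\bx,\by)$, completing the square and using \eqref{step} yields
\begin{equation}
\norm{(\bx,\by)}_{\bS}^{2}=r\Big\lVert\bx-\frac{\alpha}{r}\bJ^{T}\by\Big\rVert^{2}+s\norm{\by}^{2}-\frac{\alpha}{r}\norm{\bJ^{T}\by}^{2}\ge\frac{(1-\alpha)^{2}}{r}\norm{\bJ^{T}\by}^{2}.\label{square}
\end{equation}
In particular, $\bS\succeq0$. The left side of \eqref{onestep} vanishes at $\tz$, and $\tz-\bz^{k+1}=(\frac{1-\alpha}{r}\bJ^{T}\bq,\mathbf{0})$. Hence, by \eqref{square},
\[
2F(\tz)=\norm{(\bp,\bq)}_{\bS}^{2}-\frac{(1-\alpha)^{2}}{r}\norm{\bJ^{T}\bq}^{2}\ge0.\qedhere
\]
\end{proof}

The second half of this proof uses known ideas. The completed square is the scalar form of a block elimination such as the one in \cite[Proposition 4.1]{HMXY}. The inequality $F(\tz)\ge0$ reads $\norm{\tz-\bz^{k+1}}_{\bS}\le\norm{\tz-\bz^{k}}_{\bS}$, which is the relative error criterion of Solodov and Svaiter \cite{SS} with tolerance one.

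To sum \eqref{onestep}, we need factors for which $\bS_{k}$ does not increase. As in \cite[Lemma 5]{WG}, we let them decrease linearly.

\begin{assumption}\label{ass1}
A constant $K$ is given such that $\norm{\bJ_{k}}<K$ for all $k$.
\end{assumption}

In \cite[Assumption 1 and Lemma 5]{WG}, the predictors lie in a given set on which $\norm{\nabla\bPhi}^{2}\le LC_{1}$, so any $K>\sqrt{LC_{1}}$ will do. The Lipschitz condition assumed there is not needed. Such a $K$ also exists whenever $\cV$ is compact.

\begin{lemma}\label{lem3}
Under Assumption~\ref{ass1}, for any integer $t\ge1$, the factors
\[
r_{k}=s_{k}=[2(t-k)+1]K,\qquad k=0,\dots,t,
\]
satisfy \eqref{step} strictly and give $\bS_{0}\succ\bS_{1}\succ\dots\succ\bS_{t}$.
\end{lemma}
\begin{proof}
The first claim holds because $r_{k}\ge K>\norm{\bJ_{k}}$ and $\alpha+(1-\alpha)^{2}\le1$. By the triangle inequality,
\[
\norm{\bS_{k}-r_{k}\bI}\le\alpha\norm{\bJ_{k}}+\frac{\alpha(1-\alpha)}{r_{k}}\norm{\bJ_{k}}^{2}\le\norm{\bJ_{k}}<K.
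\]
Therefore $\bS_{k}\prec(r_{k}+K)\bI=(r_{k-1}-K)\bI\prec\bS_{k-1}$ for $1\le k\le t$.
\end{proof}

We now obtain \cite[Theorem 2]{WG}, which is the inequality between the two ends of \eqref{main}.

\begin{theorem}\label{thm1}
Let $t\ge1$. Run the GPD-CM with any factors that satisfy \eqref{step} for $k=0,\dots,t$ and
\begin{equation}
\bS_{0}\succeq\bS_{1}\succeq\dots\succeq\bS_{t}.\label{mono}
\end{equation}
Under Assumption~\ref{ass1}, such factors exist by Lemma~\ref{lem3}. Then $\tz_{t}=(\tv_{t},\tw_{t})=\frac{1}{1+t}\sum_{k=0}^{t}\tz^{k}$ belongs to $\cZ$, and for all $\bz\in\cZ$,
\begin{equation}
\vartheta(\tz_{t})-\vartheta(\bz)+(\tz_{t}-\bz)^{T}\bGam(\bz)\le\cL(\tv_{t},\bw)-\cL(\bv,\tw_{t})\le\frac{\norm{\bz-\bz^{0}}_{\bS_{0}}^{2}}{2(1+t)}.\label{main}
\end{equation}
\end{theorem}
\begin{proof}
Since $\cZ$ is convex, $\tz_{t}\in\cZ$, and the first inequality is \eqref{gaps}. The second follows by the usual averaging argument \cite{CP16,LY}. Applying Jensen's inequality, then Lemma~\ref{lem2}, and then \eqref{mono}, we get
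\begin{align*}
2(1+t)\,[\cL(\tv_{t},\bw)-\cL(\bv,\tw_{t})]
&\le\sum_{k=0}^{t}\Big(\norm{\bz-\bz^{k}}_{\bS_{k}}^{2}-\norm{\bz-\bz^{k+1}}_{\bS_{k}}^{2}\Big)\\
&\le\norm{\bz-\bz^{0}}_{\bS_{0}}^{2}-\norm{\bz-\bz^{t+1}}_{\bS_{t}}^{2}.
\end{align*}
The last term can be dropped because $\bS_{t}\succeq0$.
\end{proof}

\begin{remark}[Other corrections]\label{rem1}
In \cite{WG}, one may replace \eqref{corr} by $\bz^{k+1}=\bz^{k}+\bM_{k}\bd$, where $\bd=\tz^{k}-\bz^{k}$. It is then assumed that
\[
\bS_{k}:=\bQ_{k}\bM_{k}^{-1}\quad\text{and}\quad\bG_{k}:=\bQ_{k}^{T}+\bQ_{k}-\bM_{k}^{T}\bS_{k}\bM_{k},
\quad\text{where }\bQ_{k}=\begin{pmatrix}r_{k}\bI_{n}&-\bJ_{k}^{T}\\-\alpha\bJ_{k}&s_{k}\bI_{m}\end{pmatrix},
\]
are symmetric positive definite. In this case $\bS_{k}(\bz^{k+1}-\bz^{k})=\bQ_{k}\bd$ is again the last vector in \eqref{slope}, so $\tz^{k}$ still minimizes $F$. Moreover,
\[
2F(\tz^{k})=\norm{\bd}_{\bS_{k}}^{2}-\norm{\bd-\bM_{k}\bd}_{\bS_{k}}^{2}=\bd^{T}\bG_{k}\bd\ge0.
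\]
Thus Lemma~\ref{lem2} holds for every such correction, and so does \eqref{main} under \eqref{mono}.
\end{remark}

\begin{remark}[The rate]\label{rem2}
The bound \eqref{main} is an $O(1/t)$ rate along any infinite run with a nonincreasing metric. Constant factors satisfying \eqref{step} give such a run when $\alpha=0$ or $\bPhi$ is affine. In Lemma~\ref{lem3}, as in \cite[Lemma 5]{WG}, $r_{0}$ grows linearly with $t$, so those particular factors do not make the right side of \eqref{main} tend to zero.

For arbitrary $\alpha\in[0,1]$ and $\bPhi$, a constant independent of $t$ is obtained by using the freedom in the correction, in the spirit of \cite{HY22}. Under Assumption~\ref{ass1}, take $r_{k}=s_{k}=K$ and $\bM_{k}=\bQ_{k}/K$. Then $\norm{\bI-\bM_{k}}=\norm{\bJ_{k}}/K<1$. Hence $\bM_{k}$ is invertible, $\bS_{k}=K\bI$, and $\bG_{k}\succ0$ by the last identity in Remark~\ref{rem1}. For this single run, \eqref{main} holds for every $t$ with right side $K\norm{\bz-\bz^{0}}^{2}/[2(1+t)]$.
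\end{remark}

\section{Numerical Example}\label{sec4}

This section is not needed for the proof. It shows, by an exact computation, that \eqref{mono} cannot be omitted. Algorithm~1 of \cite{WG} uses the adaptive factors
\begin{equation}
r_{k}=\frac{\norm{\nabla\bPhi(\bv^{k})}}{\mu},\qquad s_{k}=\frac{\alpha+(1-\alpha)^{2}}{\sigma r_{k}}\norm{\bJ_{k}}^{2},\qquad \mu>1,\quad 0<\sigma<1,\label{adapt}
\end{equation}
which enforce \eqref{step} but not \eqref{mono}. Apply it with $\alpha=1/2$, $\mu=2$, $\sigma=3/4$ and $\bz^{0}=(1,0)$ to
\[
\min_{v\in[1,2]}\ \max_{w\in[0,2]}\ w\Big(\frac{v^{2}}{2}+1\Big).
\]
Here $f=g=0$, and the only saddle point is $(1,2)$.

We claim that $v^{k}=4^{-k}$ and $0\le w^{k}\le\sum_{j<k}4^{-j}$. This is true for $k=0$; suppose that it is true for $k$. Since $v^{k}\le1$ and $w^{k}\ge0$, the objective of \eqref{predv} increases on $[1,2]$. Thus $\tilde v^{k}=1$ and $J_{k}=1$, and \eqref{adapt} gives $r_{k}=1/s_{k}=4^{-k}/2$. The unconstrained maximizer in \eqref{predw} is
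\[
w^{k}+r_{k}\Big(\frac32+\frac{1-v^{k}}{2}\Big)=w^{k}+r_{k}\Big(2-\frac{v^{k}}{2}\Big)\in[w^{k},\,w^{k}+4^{-k}]\subset\Big[0,\frac43\Big].
\]
It is feasible, so it equals $\tilde w^{k}=w^{k+1}$. Finally, \eqref{corr} gives $v^{k+1}=1-\frac12(2-v^{k}/2)=v^{k}/4$, which proves the claim.

Consequently, the predictors converge to a point $(1,\bar w)$ with $\bar w\le4/3$. At $\bz=(1,2)$, the left end of \eqref{main} equals $\frac32(2-\tilde w_{t})\ge1$ for every $t$, whereas the right end tends to zero. Both components of all iterates lie in $\Omega=[0,2]$, on which \cite[Assumption 1]{WG} holds with $L=1$. Therefore \cite[Theorem 2]{WG} has to be read with the choice of factors made in its proof, as we have done, and it does not extend to the rule \eqref{adapt}.

\section{Conclusion}\label{sec5}

The ergodic bound of the GPD-CM follows from two facts: the predictor minimizes the slack in the one-step estimate, and one completed square shows that this minimum is nonnegative. The same square explains the threshold $\alpha+(1-\alpha)^{2}$, in which $\alpha$ makes the metric positive semidefinite and $(1-\alpha)^{2}$ accounts for the correction. The step-size condition alone does not guarantee convergence when the metric is allowed to increase.

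\end{document}
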